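\documentclass[12pt]{amsart}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title[Alternating observation of the wave equation]
{A Short Proof of the Alternating Observability\\ Theorem for the Wave Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Agresti, Andreucci and Loreti showed that a string with fixed ends, observed alternately at its two endpoints, is exactly observable if and only if certain arcs cover the circle up to a null set. They also identified the optimal time. We deduce their theorem from a single identity, which follows from d'Alembert's formula and gives both implications and the best constant at once. The identity also yields the optimal time for switching at a constant rate. Finally, on bounded $C^2$ or convex domains, we derive their multi-dimensional sufficient condition from the classical multiplier identity by one integration by parts, without their approximation hypothesis.
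\end{abstract}

\maketitle

\section{Introduction and statement of the results}
\label{s:intro}
Let $\Omega\subset\R^d$ be a bounded domain, either convex or of class $C^2$, and let $u$ be the weak solution of
\begin{equation}
\label{wave}
\begin{aligned}
u_{tt}-\Delta u&=0 &\qquad&\text{in }\Omega\times(0,\infty)\,,\\
u&=0 &&\text{on }\partial\Omega\times(0,\infty)\,,\\
(u,u_t)|_{t=0}&=(u_0,u_1) &&\text{in }\Omega\,,
\end{aligned}
\end{equation}
with real data $(u_0,u_1)\in H^1_0(\Omega)\times L^2(\Omega)$. The observability problem asks for which subsets of $\partial\Omega\times(0,T)$ the normal derivative of $u$ controls the energy
\[
E_0=\frac12\int_\Omega\big(|\nabla u_0|^2+u_1^2\big)\,dx\,.
\]
Agresti, Andreucci and Loreti \cite{AAL} studied subsets which change with time. Our purpose is to give a simpler proof of their main theorem, which concerns $d=1$. As complements, we shorten the proofs of its chief application and of their result for $d>1$.

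\subsection{One-dimensional case ($d=1$)}
Take $\Omega=(0,\pi)$, and let $\K$ be either $\{0,\dots,N\}$ or $\N_0$. Fix switching times $0=t_{-1}<t_0<t_1<\cdots$, where the last one, if there is one, may be $+\infty$. For $k\in\K$ put $I_k=(t_{k-1},t_k)$, and let $\lambda_k=0$ for even $k$ and $\lambda_k=\pi$ for odd $k$. The string is observed on the family $\F=\{\{\lambda_k\}\times I_k:k\in\K\}$.

\begin{definition}
Problem \eqref{wave} is \emph{$\F$-observable in time $T$} if there are $n\in\K$ and $c>0$ such that every weak solution satisfies
\begin{equation}
\label{obs}
\sum_{k=0}^n\int_{I_k\cap(0,T)}|u_x(\lambda_k,t)|^2\,dt\geq c\,E_0\,.
\end{equation}
The least such $T$, when it exists, is the \emph{optimal time} $T_{opt}$.
\end{definition}

Let $r:\R\to S^1=\R/2\pi\Z$ be the projection, let $|\cdot|$ be Lebesgue measure on $S^1$, and set $\tilde I_k=r(I_k-\lambda_k)$. The following is \cite[Theorem 1.3]{AAL}.

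\begin{theorem}
\label{t:main}
Let $n\in\K$. Problem \eqref{wave} is $\F$-observable in time $T=t_n$ if and only if
\begin{equation}
\label{cover}
\Big|S^1\setminus\bigcup_{k=0}^n\tilde I_k\Big|=0\,.
\end{equation}
If $h$ is the first index $n$ satisfying \eqref{cover}, then $T_{opt}$ exists and is the least $t>t_{h-1}$ such that
\begin{equation}
\label{covert}
\Big|S^1\setminus\Big(\bigcup_{k=0}^{h-1}\tilde I_k\cup
r\big((t_{h-1}-\lambda_h,\,t-\lambda_h)\big)\Big)\Big|=0\,.
\end{equation}
\end{theorem}

The only earlier proof that we know is the one in \cite{AAL}, where the two implications are treated separately. Sufficiency uses Fourier expansions, the hidden regularity theorem, and the observability identity for one endpoint, which is quoted from \cite{KL} and rests on Parseval's theorem. Necessity uses an uncovered open set and a further lemma, which constructs a wave whose trace is supported there.

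Here we take the trace $f=u_x(0,\cdot)$ as the unknown. It can be any element of $L^2(S^1)$ with mean zero, and \eqref{obs} is exactly the inequality
\[
\int_{S^1}m_T\,f^2\geq\frac c4\int_{S^1}f^2\,,
\]
where $m_T$ counts how often a point has been covered before time $T$. The best constant is therefore $4\essinf m_T$, and both implications can be read from it. None of the tools listed above is needed.

The ingredients have precedents. The representation of $u$ is d'Alembert's. The relation between $f$ and the data appears in the proof of \cite[Lemma 3.2]{AAL}, where it serves only for necessity. For interior observation, Huang and Xiang \cite[proof of Proposition 3.1]{HX} also encode the data by one function of mean zero. They bound the observation from above by a weighted norm of this function, and test it on a difference of two indicators. We use the same test function. On the boundary there is an equality in place of their upper bound, so it settles the whole problem. Other related works are \cite{MV} on on-off feedbacks for the string, \cite{Gugat} on switching boundary controls, and \cite{LLTT} on a geometric control condition for time-dependent sets.

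\subsubsection{Switching at a constant rate}
The nine cases of \cite[Lemmas 1.9--1.11]{AAL} can be gathered in one statement.

\begin{corollary}
\label{c:rate}
Let $T_0>0$ and $I_k=(kT_0,(k+1)T_0)$ for $k\in\N_0$. Let $\delta$ be the distance from $\pi/T_0$ to the odd integers. Problem \eqref{wave} is $\F$-observable in some finite time if and only if $\delta>0$. In that case, with $j=\lfloor\pi/T_0\rfloor$ and $J=\lceil1/\delta\rceil$,
\[
T_{opt}=
\begin{cases}
J\pi+jT_0 &\text{if $j$ is even,}\\
\pi+(Jj+1)T_0 &\text{if $j$ is odd.}
\end{cases}
\]
\end{corollary}

Exceptional switching periods of a similar kind were found earlier by Martinez and Vancostenoble \cite{MV}.

\subsection{Multi-dimensional case ($d>1$)}
Let $\nu$ be the outer normal and $\sigma$ the surface measure on $\partial\Omega$. For $\xi\in\R^d$ put $R(\xi)=\max_{x\in\overline\Omega}|x-\xi|$. Given $0<T<\infty$ and $\varphi:[0,T]\to\R^d$, define
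\[
\Sigma_\varphi=\{(x,t)\in\partial\Omega\times(0,T):(x-\varphi(t))\cdot\nu(x)>0\}\,.
\]
Set $c_0=R(\varphi(0))$ and $c_T=R(\varphi(T))$. The total variation $V(\varphi)$ is the supremum of $\sum_i|\varphi(s_i)-\varphi(s_{i-1})|$ over the partitions of $[0,T]$.

\begin{theorem}
\label{t:multi}
Let $\Omega\subset\R^d$, $d>1$, be a bounded domain, convex or of class $C^2$, and let $V(\varphi)<\infty$. Then $\Sigma_\varphi$ is measurable and every weak solution of \eqref{wave} satisfies
\begin{equation}
\label{multi}
\sup_{t\in[0,T]}R(\varphi(t))\int_{\Sigma_\varphi}|\partial_\nu u|^2\,d\sigma\,dt
\geq2\big(T-c_0-V(\varphi)-c_T\big)E_0\,.
\end{equation}
In particular, \eqref{wave} is observable from $\Sigma_\varphi$ if $T>c_0+V(\varphi)+c_T$.
\end{theorem}

This contains \cite[Theorems 1.13 and 5.3]{AAL}. There it is also assumed that $\varphi$ is left continuous at $T$, and that $\Sigma_\varphi$ is the limit in measure of the sets attached to step approximations of $\varphi$. The result is then obtained as a limit of the piecewise constant case, proved in \cite{ECC} by a summation by parts. We replace that summation by a Stieltjes integration by parts, which makes the limit unnecessary. Multipliers with a moving centre are not new; to our knowledge they already occur, for Neumann controls, in \cite{LW}.

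\medskip
\paragraph{\textbf{Overview}}
Section \ref{s:prelim} fixes the meaning of solutions and traces. Section \ref{s:one} proves Theorem \ref{t:main} and then Corollary \ref{c:rate}. Section \ref{s:multi}, which is independent of Section \ref{s:one}, proves Theorem \ref{t:multi}.

\section{Preliminary results}
\label{s:prelim}
We use the standard well-posedness theory \cite{Grisvard,Komornik,Lions}. For data in $H^1_0\times L^2$, problem \eqref{wave} has exactly one \emph{weak} solution in $C([0,\infty);H^1_0)\cap C^1([0,\infty);L^2)$, and its energy is constant. For data in the dense subspace $(H^2\cap H^1_0)\times H^1_0$ the solution is \emph{strong}: $u$, $u_t$ and $u_{tt}$ are continuous in time with values in $H^2\cap H^1_0$, $H^1_0$ and $L^2$, respectively.

As in \cite{AAL}, the normal derivative of a weak solution is defined by extending the map $(u_0,u_1)\mapsto\partial_\nu u\in L^2(\partial\Omega\times(0,T))$ continuously from strong data. For $d=1$, Lemma \ref{l:dalembert} exhibits this extension explicitly.

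\section{One-dimensional case}
\label{s:one}
We identify functions on $S^1$ with $2\pi$-periodic functions on $\R$.

\begin{lemma}[d'Alembert's formula]
\label{l:dalembert}
The rule
\begin{equation}
\label{f}
f(\pm x)=u_0'(x)\pm u_1(x)\,,\qquad 0<x<\pi\,,
\end{equation}
is a bijection from $H^1_0(0,\pi)\times L^2(0,\pi)$ onto the functions $f\in L^2(S^1)$ of mean zero. Moreover,
\begin{equation}
\label{trace}
4E_0=\int_{S^1}f^2\,,\qquad u_x(\lambda,t)=f(t-\lambda)\quad\text{for }\lambda\in\{0,\pi\}\,.
\end{equation}
\end{lemma}

\begin{proof}
Rule \eqref{f} says that $u_0'$ and $u_1$ are the even and odd parts of $f$. The only constraint on these two $L^2$ functions is $\int_0^\pi u_0'=0$, that is, $\int_{S^1}f=0$. Squaring and adding the two equations in \eqref{f} gives the formula for $E_0$. The function
\[
u(x,t)=\frac12\int_{t-x}^{t+x}f(s)\,ds
\]
vanishes at $x=0$ and at $x=\pi$, and
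\[
2u_x=f(t+x)+f(t-x)\,,\qquad 2u_t=f(t+x)-f(t-x)\,.
\]
Hence it is the weak solution with data $(u_0,u_1)$. For strong data $f$ is continuous, and setting $x=\lambda$ gives $u_x(\lambda,t)=f(t-\lambda)$. Since $\|f\|_{L^2(S^1)}^2=4E_0$, the same formula is the continuous extension to all data.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $0\leq T\leq t_n$, so that the intervals $I_k$ with $k>n$ play no role. For $\theta\in S^1$ put
\[
m_T(\theta)=\#\{(k,t):t\in I_k\cap(0,T),\ r(t-\lambda_k)=\theta\}\in\N_0\cup\{\infty\}\,.
\]
By \eqref{trace} and the periodicity of $f$,
\begin{equation}
\label{key}
\sum_{k=0}^n\int_{I_k\cap(0,T)}|u_x(\lambda_k,t)|^2\,dt=\int_{S^1}m_T\,f^2\,.
\end{equation}
Let $\mu$ be the least value that $m_T$ takes on a set of positive measure. The right side of \eqref{key} is at least $\mu\int_{S^1}f^2=4\mu E_0$. Equality holds for the nonzero function $f=\chi_A-\chi_B$ of mean zero, where $A$ and $B$ split $\{m_T=\mu\}$ into two parts of equal measure. So the best constant in \eqref{obs} is $4\mu$, and
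\begin{equation}
\label{criterion}
\text{\eqref{wave} is $\F$-observable in time $T$}
\iff g(T):=|\{m_T=0\}|=0\,.
\end{equation}
For $T=t_n$ this is condition \eqref{cover}.

Now take $n=h$. For $t_{h-1}\leq t\leq t_h$, the left side of \eqref{covert} is $g(t)$. The function $g$ is nonincreasing and $1$-Lipschitz, because extra observation time $\varepsilon$ covers a set of measure at most $\varepsilon$. It is positive at $t_{h-1}$ and vanishes at $\min\{t_h,t_{h-1}+2\pi\}$. Hence it has a least zero, which lies in $(t_{h-1},t_h]$ and is $T_{opt}$ by \eqref{criterion}.
\end{proof}

\begin{remark}
\label{r:measurable}
The computation of the best constant uses neither intervals nor alternation. Suppose that the endpoint $\lambda\in\{0,\pi\}$ is observed on an arbitrary measurable set $A_\lambda\subset(0,T)$. The same argument shows that the best constant is $4\essinf m$, where $m(\theta)$ counts the pairs $(\lambda,t)$ with $t\in A_\lambda$ and $r(t-\lambda)=\theta$.
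\end{remark}

\begin{proof}[Proof of Corollary \ref{c:rate}]
Say that a time $t\in I_k$ \emph{covers} the point $r(t-\lambda_k)$. Let $\tau(\theta)\leq\infty$ be the first time which covers $\theta$. By \eqref{criterion}, observability in time $T$ means that $\tau<T$ almost everywhere. So it holds in some finite time exactly when $\esssup\tau<\infty$, and then $T_{opt}=\esssup\tau$.

Put $a=\pi/T_0$, and consider the antipodal points $r(yT_0)$ and $r(yT_0+\pi)$ for $0<y<a$. Only the times $yT_0+i\pi$ with $i\in\N_0$ can cover them. We discard the countably many $y$ for which one of these is a switching time. The time $yT_0+i\pi$ lies in $I_k$ with $k=\lfloor y+ia\rfloor$, and it covers $r(yT_0+(i-k)\pi)$. Since $a=j+\delta$ for odd $j$ and $a=j+1-\delta$ for even $j$,
\[
k-i\equiv\lfloor y\pm i\delta\rfloor\pmod 2\,,
\]
with the plus sign for odd $j$ and the minus sign for even $j$.

Thus one point of the pair is covered at $i=0$, and the other at the first index $i(y)$ at which this parity changes. If $\delta=0$ it never changes, and half of the circle stays uncovered. Otherwise $0<\delta\leq1$, so the parity changes as soon as $\lfloor y\pm i\delta\rfloor$ does, and
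\[
\esssup\tau=\esssup_{0<y<a}\big(yT_0+i(y)\pi\big)\,.
\]
As $0<yT_0<\pi$, we maximize first $i(y)$ and then $y$. Write $\{y\}$ for the fractional part of $y$.
\begin{itemize}
\item If $j$ is odd, then $i(y)=\lceil(1-\{y\})/\delta\rceil\leq J$. Equality holds exactly when $\{y\}<\rho:=1-(J-1)\delta$. Since $0<\rho\leq\delta$, the supremum of these $y<a$ is $j+\rho$. Using $\delta T_0=\pi-jT_0$, we get $T_{opt}=J\pi+(j+\rho)T_0=\pi+(Jj+1)T_0$.
\item If $j\geq2$ is even, then $i(y)=\lceil\{y\}/\delta\rceil\leq J$. Equality holds exactly when $\{y\}>(J-1)\delta$. This is true just below $y=j$, and false on $(j,a)$, where $\{y\}<1-\delta\leq(J-1)\delta$. Hence $T_{opt}=J\pi+jT_0$.
\item If $j=0$, then $i(y)=\lceil y/\delta\rceil$ is nondecreasing and equals $J-1$ just below $a=1-\delta$. Hence $T_{opt}=J\pi$.\qedhere
\end{itemize}
\end{proof}

\section{Multi-dimensional case}
\label{s:multi}
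For $\xi\in\R^d$ set
\[
Q_\xi v=(x-\xi)\cdot\nabla v+\frac{d-1}{2}\,v\,,\qquad
M(t,\xi)=\int_\Omega u_t\,Q_\xi u\,dx\,.
\]
The next lemma consists of the classical multiplier identity and Komornik's estimate; see \cite{Komornik,Lions}, and also \cite[Lemmas 1.8 and 2.2]{ECC}. We include the proof.

\begin{lemma}
Every strong solution satisfies
\begin{gather}
\label{identity}
\frac12\int_{\partial\Omega}(x-\xi)\cdot\nu\,|\partial_\nu u|^2\,d\sigma=E_0+\partial_tM(t,\xi)\,,\\
\label{bound}
|M(t,\xi)|\leq R(\xi)\,E_0\,.
\end{gather}
\end{lemma}

\begin{proof}
Write $q=x-\xi$, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. For $v\in H^1_0$ we have $\int_\Omega v\,q\cdot\nabla v=-\frac d2\|v\|^2$. Therefore
\[
\int_\Omega v\,Q_\xi v=-\frac12\|v\|^2\,,\qquad
\|Q_\xi v\|^2=\|q\cdot\nabla v\|^2-\frac{d^2-1}{4}\|v\|^2\,.
\]
The second relation gives $|M|\leq R(\xi)\|u_t\|\,\|\nabla u\|$, and so \eqref{bound}. Next, apply the divergence theorem to the $W^{1,1}$ field $(Q_\xi u)\nabla u-\frac12|\nabla u|^2q$. Its divergence is $\Delta u\,Q_\xi u+\frac12|\nabla u|^2$, and $\nabla u=(\partial_\nu u)\nu$ on $\partial\Omega$. Hence
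\[
\int_\Omega\Delta u\,Q_\xi u
=\frac12\int_{\partial\Omega}q\cdot\nu\,|\partial_\nu u|^2\,d\sigma-\frac12\|\nabla u\|^2\,.
\]
Adding $\int_\Omega u_t\,Q_\xi u_t=-\frac12\|u_t\|^2$ gives \eqref{identity}.
\end{proof}

The normal derivative extends to weak solutions because strong solutions satisfy
\begin{equation}
\label{hidden}
\int_0^T\!\!\int_{\partial\Omega}|\partial_\nu u|^2\,d\sigma\,dt\leq C(\Omega,T)\,E_0\,.
\end{equation}
For $C^2$ domains this is classical \cite{Komornik,Lions}. For convex domains, as noted in \cite{AAL}, it follows by integrating \eqref{identity} with a fixed $\xi\in\Omega$ and using \eqref{bound}, since then $(x-\xi)\cdot\nu\geq\operatorname{dist}(\xi,\partial\Omega)>0$.

\begin{proof}[Proof of Theorem \ref{t:multi}]
A function of bounded variation is bounded and Borel, so $\Sigma_\varphi$ is measurable. By \eqref{hidden} and density we may assume that $u$ is strong. The momentum $P(t)=\int_\Omega u_t\nabla u\,dx$ is then of class $C^1$, and
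\[
|P(t)|\leq E_0\,,\qquad M(t,\xi)=M(t,0)-\xi\cdot P(t)\,.
\]
Put $\xi=\varphi(t)$ in \eqref{identity}, integrate over $(0,T)$, and integrate by parts in the sense of Riemann--Stieltjes:
\begin{align*}
\frac12\int_0^T\!\!\int_{\partial\Omega}&(x-\varphi(t))\cdot\nu\,|\partial_\nu u|^2\,d\sigma\,dt\\
&=TE_0+M(T,0)-M(0,0)-\int_0^T\varphi\cdot P'\,dt\\
&=TE_0+M(T,\varphi(T))-M(0,\varphi(0))+\int_0^TP\cdot d\varphi\\
&\geq\big(T-c_T-c_0-V(\varphi)\big)E_0\,.
\end{align*}
The weight $(x-\varphi(t))\cdot\nu$ is nonpositive outside $\Sigma_\varphi$ and is at most $R(\varphi(t))$ on $\Sigma_\varphi$. This proves \eqref{multi}.
\end{proof}

\section{Conclusion}
In one dimension, the boundary observation is the weighted norm \eqref{key} of an arbitrary function of mean zero on the circle. The covering criterion, the optimal time and the best constant all follow from this fact. In higher dimensions, a centre of bounded variation can be inserted directly in the multiplier identity, at the cost of its total variation. The resulting condition on $T$ remains only a sufficient one.

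\begin{thebibliography}{99}
\bibitem{AAL} A. Agresti, D. Andreucci and P. Loreti, \emph{Alternating and variable controls for the wave equation}, ESAIM Control Optim. Calc. Var. 26 (2020), article 38; arXiv:1712.00797. Statements are numbered as in the arXiv version.

\bibitem{ECC} A. Agresti, D. Andreucci and P. Loreti, \emph{Variable support control for the wave equation: a multiplier approach}, arXiv:1805.02743 (2018).

\bibitem{Grisvard} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, Boston, 1985.

\bibitem{Gugat} M. Gugat, \emph{Optimal switching boundary control of a string to rest in finite time}, Z. Angew. Math. Mech. 88 (2008), 283--305.

\bibitem{HX} B. Huang and S. Xiang, \emph{Observable symmetry for spacetime observability of wave equations on the interval}, arXiv:2609.27507 (2026).

\bibitem{Komornik} V. Komornik, \emph{Exact Controllability and Stabilization. The Multiplier Method}, Masson, Paris, 1994.

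\bibitem{KL} V. Komornik and P. Loreti, \emph{Fourier Series in Control Theory}, Springer, New York, 2005.

\bibitem{LLTT} J. Le Rousseau, G. Lebeau, P. Terpolilli and E. Tr\'elat, \emph{Geometric control condition for the wave equation with a time-dependent observation domain}, Anal. PDE 10 (2017), 983--1015.

\bibitem{Lions} J.-L. Lions, \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es}, Tome 1, Masson, Paris, 1988.

\bibitem{LW} W. Liu and G. H. Williams, \emph{Exact Neumann boundary controllability for second order hyperbolic equations}, Colloq. Math. 76 (1998).

\bibitem{MV} P. Martinez and J. Vancostenoble, \emph{Stabilization of the wave equation by on-off and positive-negative feedbacks}, ESAIM Control Optim. Calc. Var. 7 (2002), 335--377.
\end{thebibliography}

\end{document}
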